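\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\n}{\mathbf{n}}

\title{A Short Proof of Exponential Area Decay\\ in Voronoi Region Shaping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Interception and airspace protection often call for several pursuers to close in on one evader whose plans are unknown. A convenient measure of their progress is the evader's Voronoi cell, or proximity region, which consists of the points at least as close to the evader as to any pursuer. When that region is small, some pursuer must be near the evader.

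An early strategy for capturing an equally fast evader that starts in the interior of the pursuers' convex hull is due to Pshenichnyi \cite{pshenichnyi}, and a discrete-time counterpart is given in \cite{kopparty}. Therein, each pursuer either copies the evader's move or mirrors it in their common bisector. For three pursuers, Casini and Garulli \cite{casini} point out that this strategy preserves the edge directions of the evader's cell, so that the successive cells are similar triangles. The area of the cell serves as the quantity to be reduced in \cite{zhou,pierson}, which treat bounded domains. More recently, Ref.~\cite{patra} combines encirclement with a capture time bound for a slower evader.

The shrinking of polygons is also studied in formation control. In \cite{smith}, each vertex moves toward the midpoint of its two neighbors, and the area of a convex polygon is seen to decrease because the vertex velocities point inward. That observation supplies no rate. Zhao and Zelazo \cite{zhao} use radial velocities about the centroid of a formation to change its scale while its shape and centroid stay fixed.

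Kumar and Ratnoo \cite{kumar} prescribe the motion of the Voronoi vertices themselves. Every vertex is given a velocity equal to $K$ times the vector joining it to the current centroid of the cell. Their main result \cite[Theorem 1]{kumar} states that the area then decreases monotonically, and its proof gives the exact law $A_e(t)=A_e(0)e^{-2Kt}$. That proof differentiates the shoelace formula, substitutes the vertex velocities, cancels two cyclic sums, and regroups the shoelace formula to recognize the remaining sum as a multiple of the area. The present author knows of no other proof in the literature. Ref.~\cite{kumar} also bounds the capture time by passing to a limiting geometry in which the cell is regular and the evader stays at its Chebyshev center.

In contrast, this note uses no formula for the area. The unknown centroid drops out when the equations of two vertices are subtracted, and what is left is a uniform scaling. Removing a common input by subtraction is a standard device in consensus problems, and the geometric picture is closest to those of \cite{casini,zhao}. The policy and the area law belong to \cite{kumar}. The note contributes the following:
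\begin{enumerate}
\item A three-step proof of the main theorem of \cite{kumar}, including the exact rate, under the same hypothesis on the vertices. The proof relies on no lemma.
\item A closed form for pursuer inputs that realize the policy until capture, including for pursuers that initially contribute no edge. As in \cite{kumar}, the evader starts inside the pursuers' convex hull, its current velocity is known, and the pursuers have no speed limit.
\item In that same setting, the exact worst-case capture time of the policy over evaders with no prescribed speed limit. The bound of \cite{kumar} follows, and it is attained exactly when the initial cell is regular.
\end{enumerate}

Section \ref{sec:2} fixes the model, and Section \ref{sec:3} describes the proximity region. Section \ref{sec:4} opens with the short proof, which can be read on its own, and then draws its consequences. Section \ref{sec:5} evaluates the resulting formulas on the example of \cite{kumar}, and Section \ref{sec:6} concludes.

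\section{Problem Statement}\label{sec:2}

Following \cite{kumar}, let $N\geq 3$ pursuers and one evader move in the plane according to
\begin{equation}
\dot{\x}^P_i=u^P_i \quad (i=1,\dots,N), \qquad \dot{\x}^E=u^E .
\end{equation}
The inputs are locally integrable and are subject to no prescribed bound. Trajectories are locally absolutely continuous, and differential equations hold almost everywhere. Write $R_i=\|\x^P_i-\x^E\|$ and $R_{\min}=\min_i R_i$. For a capture radius $r_c>0$, the capture time is
\begin{equation}
t_C=\inf\{t\geq 0: R_{\min}(t)\leq r_c\},
\end{equation}
with $t_C=\infty$ if the set is empty. The standing assumptions are:
\begin{enumerate}[label=(A\arabic*)]
\item At $t=0$, the evader is an interior point of the convex hull of the pursuers.\label{a1}
\item The agents start at distinct points, and capture is not immediate, that is, $R_{\min}(0)>r_c$.\label{a2}
\item There are no obstacles.
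\item The current positions of all agents and the current velocity of the evader are available to the pursuers.\label{a4}
\end{enumerate}

\section{Evader Proximity Region}\label{sec:3}

\subsection{Description by Half-Planes}

For each pursuer, set
\begin{equation}
\n_i=\frac{\x^P_i-\x^E}{R_i},\qquad h_i=\n_i^T\x^E+\frac{R_i}{2}.
\end{equation}
The line $\n_i^T\x=h_i$ is the perpendicular bisector between that pursuer and the evader. The proximity region is therefore
\begin{equation}\label{eq:cell}
S(t)=\bigcap_{i=1}^N H_i(t),\qquad H_i(t)=\{\x:\n_i(t)^T\x\leq h_i(t)\},
\end{equation}
and its area is denoted by $A_e(t)$.

The region $S(0)$ is bounded. Otherwise it would contain a ray with some direction $\mathbf v\neq\mathbf 0$, giving $\n_i^T\mathbf v\leq 0$ for every $i$, contrary to \ref{a1}. Thus $S(0)$ is a convex polygon with the evader in its interior. Let $\q^1,\dots,\q^m$ be its vertices. The $m$ pursuers whose bisectors carry the edges of $S(0)$ are called active.

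\subsection{Distance to the Nearest Pursuer}

A disc centered at the evader lies in $H_i$ exactly when its radius is at most $R_i/2$. Equation \eqref{eq:cell} thus gives the following fact.

\begin{property}\label{prop:disc}
The largest disc centered at $\x^E(t)$ and contained in $S(t)$ has radius $R_{\min}(t)/2$.
\end{property}

\section{Analysis of the Motion Policy}\label{sec:4}

Let $\x_C(t)$ be the centroid of $S(t)$, and let $K>0$ be a constant. The policy of \cite{kumar} requires the vertices of $S(t)$ to obey
\begin{equation}\label{eq:policy}
\dot{\q}^j=K(\x_C-\q^j),\qquad j=1,\dots,m.
\end{equation}

\begin{theorem}[Kumar and Ratnoo]\label{thm:main}
For as long as the vertices of $S(t)$ obey Eq.~\eqref{eq:policy}, and whatever the motion of the evader,
\begin{equation}\label{eq:area}
A_e(t)=A_e(0)\,e^{-2Kt}.
\end{equation}
In particular, $A_e$ is strictly decreasing.
\end{theorem}

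\begin{proof}
Subtracting the equation for $\q^1$ from that for $\q^j$ gives $\frac{d}{dt}(\q^j-\q^1)=-K(\q^j-\q^1)$, so
\[
\q^j(t)-\q^1(t)=e^{-Kt}\bigl(\q^j(0)-\q^1(0)\bigr)\quad\text{for every } j.
\]
A convex polygon is the convex hull of its vertices, and hence
\begin{equation}\label{eq:similar}
S(t)-\q^1(t)=e^{-Kt}\bigl(S(0)-\q^1(0)\bigr).
\end{equation}
Translation preserves area, and scaling by $e^{-Kt}$ multiplies it by $e^{-2Kt}$.
\end{proof}

\begin{remark}
The proof uses nothing about $\x_C$ except that it is the same for all vertices. It therefore covers any common aim point, fixed or moving. It also applies unchanged to a convex polytope in $\mathbb{R}^d$ whose vertices obey Eq.~\eqref{eq:policy}, where the volume is multiplied by $e^{-dKt}$.
\end{remark}

The main theorem is now proved. The rest of this section uses Eq.~\eqref{eq:similar} to recover and sharpen the control law and the capture results of \cite{kumar}.

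First, the centroid does not move. Whether it is taken as the center of area or as the mean of the vertices, it commutes with translations and scalings. Equation \eqref{eq:similar} thus gives $\x_C(t)-\q^1(t)=e^{-Kt}(\x_C(0)-\q^1(0))$, and differentiation yields $\dot{\x}_C=\dot{\q}^1-K(\x_C-\q^1)=\mathbf 0$. From here on, the origin is placed at $\x_C(0)$. The policy then amounts to
\begin{equation}\label{eq:scaling}
S(t)=e^{-Kt}S(0).
\end{equation}
Conversely, if Eq.~\eqref{eq:scaling} holds, the centroid stays at the origin and the vertices $e^{-Kt}\q^j(0)$ obey Eq.~\eqref{eq:policy}.

The pursuers can enforce Eq.~\eqref{eq:scaling} by adding an inward drift to the mirror move of \cite{pshenichnyi,kopparty}. Let $\tau_i\in[0,\infty]$ be the first time at which the bisector of pursuer $i$ meets $e^{-Kt}S(0)$, so that $\tau_i=0$ for the active pursuers. With $\bar{\n}_i=\n_i(\tau_i)$ and $\bar h_i=h_i(\tau_i)$, define
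\begin{equation}\label{eq:control}
u^P_i=
\begin{cases}
\mathbf 0, & t<\tau_i,\\[2pt]
u^E-2\bigl(\bar{\n}_i^Tu^E+K\bar h_i\,e^{-K(t-\tau_i)}\bigr)\bar{\n}_i, & t\geq\tau_i .
\end{cases}
\end{equation}

\begin{proposition}\label{prop:control}
Under \ref{a1}--\ref{a4}, the inputs \eqref{eq:control} maintain Eq.~\eqref{eq:scaling}, and hence the policy \eqref{eq:policy}, until capture for every evader input.
\end{proposition}

\begin{proof}
Consider only times $t\leq t_C$, so that every $R_i$ is positive. For $t\geq\tau_i$,
\begin{equation}\label{eq:mirror}
\x^P_i=\x^E+2\bigl(\bar h_i\,e^{-K(t-\tau_i)}-\bar{\n}_i^T\x^E\bigr)\bar{\n}_i,
\end{equation}
because the two sides agree at $\tau_i$ and have the same derivative. The coefficient of $\bar{\n}_i$ starts positive and cannot vanish, since its absolute value is $R_i$. Hence $\n_i=\bar{\n}_i$ and $h_i=\bar h_i e^{-K(t-\tau_i)}$, that is,
\begin{equation}\label{eq:halfplane}
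H_i(t)=e^{-K(t-\tau_i)}H_i(\tau_i),\qquad t\geq\tau_i .
\end{equation}
The half-planes of the active pursuers therefore intersect in exactly $e^{-Kt}S(0)$. Every other half-plane contains this polygon at $t=0$. By continuity it does so up to the first contact time $\tau_i$, and by Eq.~\eqref{eq:halfplane} it does so afterwards. Equation \eqref{eq:cell} now gives Eq.~\eqref{eq:scaling}.
\end{proof}

\begin{remark}
In \cite{kumar}, the input of an active pursuer is the unique solution of a $2\times2$ linear system. That system is obtained by differentiating the condition that each end of the shared edge is equidistant from the pursuer and the evader. The trajectory \eqref{eq:mirror} meets this condition, so for active pursuers Eq.~\eqref{eq:control} is the same input in closed form.
\end{remark}

\begin{definition}
The Chebyshev radius $\rho$ of $S(0)$ is the greatest radius of a disc contained in $S(0)$. The center $\x_{cb}$ of any such largest disc is a Chebyshev center.
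\end{definition}

\begin{proposition}\label{prop:time}
Under \ref{a1}--\ref{a4}, if the policy \eqref{eq:policy} is maintained until capture, then
\begin{equation}\label{eq:sharp}
t_C\leq t_C^*:=\frac1K\log\frac{2\rho}{r_c}.
\end{equation}
For every such initial configuration, some evader input gives $t_C=t_C^*$.
\end{proposition}

\begin{proof}
By Eq.~\eqref{eq:scaling}, no disc in $S(t)$ has radius greater than $\rho e^{-Kt}$. Property \ref{prop:disc} gives $R_{\min}(t)\leq 2\rho e^{-Kt}$ until capture, and the bound follows.

For equality, use \ref{a2} to choose $T>0$ with $e^{-KT}R_{\min}(0)>r_c$. Let $\y(t)$ travel at constant velocity from $\x^E(0)$ to $\x_{cb}$ during $[0,T]$ and then stay there. Let the evader follow $\x^E(t)=e^{-Kt}\y(t)$. The discs of radius $R_{\min}(0)/2\leq\rho$ about $\x^E(0)$ and $\x_{cb}$ lie in $S(0)$, and by convexity so does the disc of that radius about $\y(t)$. Until capture, Eq.~\eqref{eq:scaling} and Property \ref{prop:disc} therefore give
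\[
R_{\min}(t)\geq e^{-Kt}R_{\min}(0)>r_c\quad(t\leq T),\qquad
R_{\min}(t)=2\rho e^{-Kt}\quad(t\geq T).
\]
Capture thus cannot occur before $t_C^*$.
\end{proof}

The evader constructed above has bounded speed, but the bound depends on the configuration. No claim of equality is made under a speed limit fixed in advance.

To compare Eq.~\eqref{eq:sharp} with the bound of \cite{kumar}, a classical inequality is needed. It is quoted there from \cite{polya}, and the standard proof is included for completeness.

\begin{lemma}\label{lem:polygon}
A convex $m$-gon with area $A$ and Chebyshev radius $\rho$ satisfies $A\geq m\rho^2\tan(\pi/m)$, with equality exactly when it is regular.
\end{lemma}

\begin{proof}
Fix a disc of radius $\rho$ in the polygon, and move the line of each side inward, parallel to itself, until it touches the disc. The new polygon lies in the old one and has the same exterior angles $\theta_j\in(0,\pi)$, whose sum is $2\pi$. The radii to the points of contact cut it into $m$ kites of areas $\rho^2\tan(\theta_j/2)$. Since the tangent is strictly convex on $(0,\pi/2)$,
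\[
A\geq\rho^2\sum_{j=1}^m\tan\frac{\theta_j}{2}\geq m\rho^2\tan\frac{\pi}{m}.
\]
Equality means that no side was moved and all the angles are equal, that is, the polygon is regular.
\end{proof}

\begin{proposition}
Under the hypotheses of Proposition \ref{prop:time}, the bound
\begin{equation}\label{eq:old}
t_C^U=-\frac1{2K}\log\left(\frac{m r_c^2}{4A_e(0)}\tan\frac{\pi}{m}\right)
\end{equation}
of \cite[Proposition 2]{kumar} satisfies $t_C\leq t_C^*\leq t_C^U$. Moreover, $t_C^*=t_C^U$ exactly when $S(0)$ is regular.
\end{proposition}

\begin{proof}
Equations \eqref{eq:sharp} and \eqref{eq:old} give
\[
t_C^U-t_C^*=\frac1{2K}\log\frac{A_e(0)}{m\rho^2\tan(\pi/m)},
\]
and Lemma \ref{lem:polygon} applies.
\end{proof}

\section{Numerical Results}\label{sec:5}

As an illustration, the formulas above are evaluated on the example of \cite{kumar}. No new simulation is involved, and no proof depends on these values. In the coordinates of that work, three pursuers start at $(-80.65,44.48)$, $(63.63,-70.02)$ and $(63.51,31.92)$, and the evader starts at $(0.7438,18.92)$, all in meters. The parameters are $K=0.05$~s$^{-1}$ and $r_c=0.2$~m. All three pursuers are active, so Eq.~\eqref{eq:mirror} gives
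\begin{equation}\label{eq:range}
R_i(t)=R_i(0)-2\bar h_i\bigl(1-e^{-Kt}\bigr)-2\bar{\n}_i^T\bigl(\x^E(t)-\x^E(0)\bigr).
\end{equation}
The constants are listed in Table \ref{tab:data}, where $\bar h_i$ is the distance from the centroid to the $i$th edge of $S(0)$.

\begin{table}[hbt]
\centering
\caption{Initial geometry of the example.}\label{tab:data}
\begin{tabular}{cccc}
\hline
Pursuer & $\bar{\n}_i^T$ & $R_i(0)$, m & $\bar h_i$, m\\
\hline
1 & $(-0.9541,\ 0.2996)$ & 85.31 & 30.92\\
2 & $(0.5773,\ -0.8165)$ & 108.93 & 58.22\\
3 & $(0.9792,\ 0.2028)$ & 64.10 & 46.77\\
\hline
\end{tabular}
\end{table}

\subsection{Case 1: Evader on a Straight Line}

For $u^E=[-1.8,-2.5]^T$~m/s, the first range in Eq.~\eqref{eq:range} to reach $r_c$ is $R_2$, at $t\approx18.82$~s. The simulation in \cite{kumar} reports $18.823$~s.

\subsection{Case 2: Evader on a Circle}

For $u^E=-2.5\,[\sin(0.06t),\cos(0.06t)]^T$~m/s, the first range to reach $r_c$ is $R_1$, at $t\approx23.54$~s. The reported value is $23.546$~s.

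\subsection{Case 3: Worst-Case Evader}

The initial triangle has $\rho\approx42.32$~m, so $t_C^*\approx120.96$~s, whereas $t_C^U\approx124.58$~s. The longest capture time reported in \cite{kumar} is $118.3$~s, which lies below $t_C^*$ as Proposition \ref{prop:time} requires.

\section{Conclusion}\label{sec:6}

Under the vertex policy of Kumar and Ratnoo, all differences between vertices decay at one common exponential rate. The evader's proximity region is therefore a scaled copy of the initial one, and the area law follows at once. For an initially surrounded evader with known velocity, and pursuers without speed limits, the same observation gives the pursuer inputs in closed form. It also gives the exact worst-case capture time of the policy against evaders of unrestricted speed. Pursuer speed limits and errors in the measured evader state are not treated here and are natural subjects for further analysis.

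\end{document}
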